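# Learning Bias from Very Small Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How few examples per task are enough for learning to learn? This paper answers the question for realisable binary classification and arbitrary, possibly infinite, families of hypothesis spaces, when the learner is not required to select a member of the family. Every family whose union has finite VC dimension is shown to obey Baxter's $a+b/n$ law, with $a$ the limit of its $n$-task dimension. Given enough training tasks of only $a+1$ examples each, a novel task can be learnt from $t$ examples with error approaching at most $a/(t+1)$. For $a\ge2$ larger training tasks improve this by at most a constant factor, while for some families tasks of $a$ examples are useless. The worst-case trade-off between the number of tasks and their size is determined up to a logarithmic factor, and up to a constant at the threshold size $a+1$. Earlier results for tasks of bounded size required a finite Helly-type number. No such condition is needed here.

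## 1 Introduction

Baxter [4] showed that a learner's bias can itself be learnt from many related tasks. When $n$ tasks share a hypothesis space, the cost of finding that space is divided among them, and the number of examples needed per task scales like $a+b/n$. His analysis requires each training task to be large enough to be learnt accurately. Many environments instead supply a great many tasks with a handful of examples each.

Aliakbarpour et al. [1] therefore asked for the smallest number of examples per task that makes learning to learn possible. They answered this for halfspaces over a linear representation, gave sufficient conditions for other classes, and characterised the problem when the training tasks are large. Alon, Hanneke, Moran and Shalit [3] answered it for empirical risk minimisation over finite families. In both papers the answer is a Helly-type number, which is infinite for many simple classes. General learners and general families remained open.

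The central idea here is that the quantity behind Baxter's law says something about tasks far too small to learn. Suppose every task is a threshold on a common but unknown ordering of the inputs. Two examples do not locate a threshold. But if one task labels a pair of inputs $(0,1)$, no task will ever label that pair $(1,0)$. A list of such exclusions, one for each pair, is already a bias of VC dimension one. I show that this always happens. Once there are too many tasks to shatter $a+1$ points in each, one can predict, for any $a+1$ new points, a labelling that the environment will avoid. The hypothesis space behind the environment need never be identified.

Other authors have supplied several ingredients. Avoided patterns were combined with the one-inclusion predictor [11] by Bousquet et al. [7] in universal learning. Lemma 1 is a shifting argument of the kind used in list learning [8]. Lemma 2 adapts the counting of shattered sets in [2], and the bound (4) is essentially the multitask reduction of [1]. Yang, Hanneke and Carbonell [12] estimate a prior over one VC class from a bounded number of examples per task, under a fixed input distribution. Here the class is unknown and the input distribution varies with the task.

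## 2 Learning Bias

A *task* is a distribution $P$ on $X\times\{0,1\}$, and an *environment* is a distribution $Q$ on tasks. The learner is given a family $\mathbb H$ of nonempty hypothesis spaces $H\subseteq\{0,1\}^X$. The environment is *realisable* if
$$\inf_{H\in\mathbb H}\ \mathbb E_{P\sim Q}\inf_{h\in H}\mathrm{er}_P(h)=0,$$
where $\mathrm{er}_P(h)$ is the probability that $h$ misclassifies an example from $P$. The usual measurability assumptions are made throughout. They hold automatically when $X$ is countable.

The learner receives $m$ examples from each of $n$ independent training tasks. It then receives $t$ examples from a novel task and must label one further input from that task. Let $R_{\mathbb H}(n,m,t)$ be the infimum, over randomised learners, of the worst probability of error over realisable environments. This is improper metalearning in the sense of [1].

**Definition 1.** An *array* is a finite list of rows, each a finite sequence of inputs. Rows may differ in length and may share inputs. A labelling of the array is *realisable* if a single $H\in\mathbb H$ contains, for every row, a hypothesis giving that row its labels. The array is *shattered* if every labelling is realisable.

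In a realisable environment, finitely many samples, one row per task, almost surely form a realisable labelled array.

**Definition 2.** The *$n$-task dimension* $d(n)$, introduced in [5], is the largest $j$ for which some array of $n$ rows of length $j$ is shattered. Let $N_j$ be the largest number of rows in a shattered array with rows of length $j$. The family is of *type $(a,b)$* if, for every $n$, a shattered array with $n$ rows has at most $an+b$ entries.

Type $(a,b)$ is the combinatorial form of Baxter's law. We have
$$\text{type }(a,b)\ \Rightarrow\ N_{a+1}\le b,\qquad N_j<\infty\ \Rightarrow\ \text{type }(j-1,\ jN_j). \tag{1}$$
The first implication is immediate. For the second, cut each row of a shattered array into pieces of length $j$, leaving at most $j-1$ entries over. The pieces form a shattered array, so there are at most $N_j$ of them.

The sequence $d(n)$ is nonincreasing, and $d(1)$ is the VC dimension of $\bigcup\mathbb H$. Cutting a row also gives $d(n)\ge\lfloor d(1)/n\rfloor$. Hence $\lim d(n)$ is finite exactly when $d(1)$ is.

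The first theorem applies to each family individually.

**Theorem 1.** *Let $\mathbb H$ be any family and $a=\lim_n d(n)\le\infty$. For all $n,m,t$,*
$$R_{\mathbb H}(n,m,t)\ \ge\ \frac{\min\{a-1,\ t+1\}}{2e(t+1)}.$$
*If $a<\infty$, then $\mathbb H$ is of type $(a,b)$ for some finite $b$, and*
$$R_{\mathbb H}(n,a+1,t)\ \le\ \frac a{t+1}+\binom{t+1}{a+1}\frac b{n+1}.$$

Without training tasks, the error on a novel task is governed by $d(1)$. With enough of them it is governed by $\lim d(n)$. So the ratio of these two numbers is the gain available from learning to learn, and tasks of $a+1$ examples deliver all of it, up to a constant factor, when $a\ge2$.

The second theorem says how many tasks are needed. Put
$$g(r)=\begin{cases}a+r,& r\ge1,\\ (a+1)\,r^{1/(a+1)},& r\le1.\end{cases}$$
From now on $c$ and $C$ denote positive absolute constants.

**Theorem 2.** *Let $a\ge0$, $b\ge1$, $n\ge1$ and $1\le m\le t$ be integers. Define*
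$$E=\begin{cases}\min\left\{1,\ \dfrac{a+b}t\right\},& m\le a,\\[3mm] \min\left\{1,\ \dfrac{a+b}t,\ \dfrac at+\dfrac{g(b/n)}m\right\},& m>a.\end{cases}$$
*Then*
$$cE\ \le\ \sup_{\mathbb H\text{ of type }(a,b)}R_{\mathbb H}(n,m,t)\ \le\ C\lambda E,\qquad \lambda=\big[\ln((n+1)(m+1))\big]^{2/(a+1)}.$$
*The factor $\lambda$ can be omitted if $m\le a+1$, if $n\le b$, or if $a=0$.*

For $n\le b$ the term $g(b/n)/m$ is Baxter's $(a+b/n)/m$. Beyond $n=b$ his law has a floor of $a/m$, because the individual training tasks cannot be learnt any better. Theorem 2 shows that the bias keeps improving, at the rate $(b/n)^{1/(a+1)}$.

For example, let $b\gg a\ge1$, $t=Ca/\varepsilon$ and $a<m\le a/\varepsilon$. Up to logarithms, error $\varepsilon$ then takes $b\,[\Theta(a/(\varepsilon m))]^{a+1}$ tasks in the worst case. For $m\le a$, on the other hand, there are families for which no number of tasks helps.

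The upper bounds are proved in the next section and the lower bounds in section 5.

## 3 Learning Forbidden Patterns

Fix a family of type $(a,b)$, and write $j=a+1$, $q=2^j$ and $T=t+1$. Two standard facts will be used.

* **Sauer's lemma.** A subset of $\{0,1\}^z$ of VC dimension $d$ has at most $\sum_{i\le d}\binom zi\le(z+1)^d$ members. Consequently, for odd $r\ge3$ and $d\ge1$, the majority votes of $r$ members form a class of VC dimension $O(dr\ln r)$ [6].
* **One-inclusion** [11]. The subgraph of the cube induced by $V\subseteq\{0,1\}^z$ can be oriented with every out-degree at most the VC dimension of $V$.

An orientation gives a predictor as follows. Insert the test input at a uniformly random position among the $t$ labelled inputs. The known labels determine an edge of $\{0,1\}^T$, and we predict the label given by its head. If the orientation does not depend on the labels of the novel task, then by exchangeability
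$$\Pr(\text{error})=\mathbb E[\text{out-degree of the true labelling}]/T. \tag{2}$$
When only the subgraph induced by $V$ is oriented, edges with one end in $V$ are directed into $V$.

Applying this to $\bigcup\mathbb H$ gives
$$R_{\mathbb H}(n,m,t)\le (a+b)/T. \tag{3}$$
We may also apply it to the realisable labellings of an $(n+1)\times m$ array. The test input and $m-1$ examples of the novel task form one row, and both the row and the position within it are placed at random. For $m\le T$ this gives
$$R_{\mathbb H}(n,m,t)\le\frac{a(n+1)+b}{(n+1)m}. \tag{4}$$

To do better than (4), we learn a cost for the labellings of small samples.

**Definition 3.** A *$(v,\delta)$-grading* is a randomised rule which, from the training data and a sequence $S$ of $m$ inputs, produces a function $\kappa_S:\{0,1\}^m\to\{0,1,2,\dots\}$ such that:

1. $\{\kappa_S=0\}$ shatters no $j$ coordinates;
2. $\{\kappa_S\le r\}$ has VC dimension at most $vr$, for every integer $r\ge1$;
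3. $\mathbb E\,\kappa_S(y)\le\delta$ when $(S,y)$ is an $m$-sample from a novel task.

**Lemma 1.** *For $m=j$ there is a $(j,\ b/(n+1))$-grading.*

*Proof.* Insert $S$ at a uniformly random position among the $n$ training rows. Number the $q$ labellings of a row from $1$ to $q$, and let $V\subseteq[q]^{n+1}$ be the set of realisable labellings of the array. By (1), the projection of $V$ onto any $b+1$ coordinates is not all of $[q]^{b+1}$.

A *line* consists of the $q$ points that agree outside one coordinate. It is *full* in a set $W$ if it lies in $W$. I claim that every $W\subseteq V$ has at most $b|W|$ full lines.

Shift $W$ in coordinate $i$: on each line in direction $i$, move the points of $W$ to the lowest values. This has three properties.

* It preserves $|W|$ and the number of full lines in direction $i$.
* It does not reduce the number of full lines in another direction $l$. In each plane with directions $i$ and $l$, that number is at most the least occupancy of a line in direction $i$, with equality after the shift.
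* It creates no new surjective projection. A projection omitting $i$ is unchanged, and a point with value $q$ in coordinate $i$ after the shift lies on a line that was already full.

Repeated shifting ends in a downward closed set. In such a set no point has the value $q$ in more than $b$ coordinates. Charging each full line to its top point proves the claim.

By Hall's theorem, each full line of $V$ can therefore be assigned to one of its points so that no point receives more than $b$ lines. Fix such an assignment, depending only on the inputs of the array.

The training labels determine a line. If it is not full in $V$, forbid a labelling of $S$ that is missing from it. Otherwise forbid the labelling given by its assigned point. Let $\kappa_S$ be the indicator of the forbidden labelling. Properties 1 and 2 are clear. The true labelling of the array lies in $V$, and the position of $S$ is independent of the labelled array. So the true labelling of $S$ is forbidden with probability at most $b/(n+1)$. ∎

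*Proof of the upper bound in Theorem 1.* Since $N_{a+1}<\infty$, the type is given by (1). Use Lemma 1 to forbid one pattern on each $j$-subset of the $T$ novel inputs. The labellings avoiding all these patterns form a class of VC dimension at most $a$. The true labelling lies outside it with probability at most $\binom Tj b/(n+1)$. Now use one-inclusion and (2). ∎

Larger training tasks contain many $j$-subsets, and the next lemma uses all of them.

**Lemma 2.** *Let $m\ge j$ and $\Lambda=\ln((n+1)(m+1))$. There is a $(3j\Lambda,\ 2^jj\Lambda b/n)$-grading.*

*Proof.* Insert $S$ at a uniformly random position among the training samples. List all $j$-subsets of all $n+1$ samples, sample by sample, as rows $1,\dots,J$, where $J=(n+1)\binom mj$.

For $\mathbb V\subseteq\mathbb H$, let $w_i(\mathbb V)$ be the number of subsets of the rows $i,\dots,J$ that $\mathbb V$ shatters. The empty subset counts when $\mathbb V\ne\emptyset$. For a pattern $\pi$ on row $i$, let $\mathbb V_\pi$ consist of the spaces in $\mathbb V$ that realise $\pi$ on that row. Then
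$$\sum_\pi w_{i+1}(\mathbb V_\pi)\le(q-1)\,w_i(\mathbb V).$$
Indeed, a set $I$ counted on the left is shattered by $\mathbb V$. It is counted at most $q-1$ times unless every $\mathbb V_\pi$ shatters it. In that case $\mathbb V$ also shatters $I\cup\{i\}$, and $q\le2(q-1)$.

Start with $\mathbb V=\mathbb H$ and process the rows in order. At row $i$, forbid a pattern $\pi$ with $w_{i+1}(\mathbb V_\pi)\le(1-1/q)w_i(\mathbb V)$. If the row's labels equal $\pi$, record a mistake and replace $\mathbb V$ by $\mathbb V_\pi$. Otherwise leave $\mathbb V$ unchanged.

On realisable data, $\mathbb V$ stays nonempty and the weight stays at least $1$. The weight never increases, and by (1) it starts at no more than $(J+1)^b$. The total number of mistakes is therefore at most $qb\ln(J+1)\le qbj\Lambda$.

Define $\kappa_S(y)$ to be the number of mistakes on the rows of $S$ when $S$ is given the labels $y$ and the earlier samples have their true labels. The position of $S$ is uniform and independent of the labelled samples, which gives property 3.

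The set of rows of $S$ at which mistakes occur determines the whole run on $S$, including every forbidden pattern. So the labellings with a given set of mistakes miss some pattern on every $j$-subset. The empty set of mistakes gives property 1.

By Sauer's lemma, at most $(m+1)^j$ labellings share a given set of mistakes. There are at most $(m+1)^{jr}$ sets of at most $r$ mistakes. Hence $\{\kappa_S\le r\}$ has VC dimension at most $2jr\log_2(m+1)\le3j\Lambda r$. ∎

Insisting that a novel sample contain no forbidden pattern at all is wasteful. The next lemma lets the predictor adapt to how badly the sample violates the learnt bias.

**Lemma 3.** *Let $\Psi:\{0,1\}^T\to\mathbb R$, and let $u(y)$ be the VC dimension of $\{y':\Psi(y')\le\Psi(y)\}$. The cube can be oriented so that every $y$ has out-degree at most $C(1+u(y))$.*

*Proof.* For $i\ge0$ let $V_i=\{y:u(y)\le2^i\}$. If nonempty, this is a sublevel set of $\Psi$ of VC dimension at most $2^i$. Let $\ell(y)$ be the least $i$ with $y\in V_i$.

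Let $V_i^+\supseteq V_i$ be the set of majority votes of three members of $V_i$. Orient its induced subgraph with out-degrees at most $C2^i$. A vertex is the majority of any three distinct neighbours, so a vertex outside $V_i^+$ has at most two neighbours in $V_i$.

Consider an edge $\{y,y'\}$ with $i=\ell(y')\le\ell(y)$, and call $i$ its index. If $y\in V_i^+$, orient the edge as in $V_i^+$. Otherwise direct it from $y$ to $y'$. A vertex $z$ meets only edges of index at most $\ell(z)$, and at most $C2^i+2$ edges of index $i$ leave it. Summing over $i$ and using $2^{\ell(z)}\le\max\{1,2u(z)\}$ completes the proof. ∎

**Lemma 4.** *If $j\le m\le T$ and there is a $(v,\delta)$-grading, then*
$$R_{\mathbb H}(n,m,t)\le C\left(\frac jT+\frac{j\,\delta^{1/j}}m+\frac{16^j\,v\,\delta}m\right).$$

*Proof.* For a labelling $y$ of the $T$ novel inputs, let $\Psi(y)$ be the average of $\kappa_S(y|_S)$ over all sets $S$ of $m$ positions. At the true labelling, $\mathbb E\Psi\le\delta$. We bound the VC dimension of the sublevel sets of $\Psi$.

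Suppose $\{\Psi\le\psi\}$ shatters a set $\Sigma$ of $u\ge2j$ positions. Choose a witness for each pattern on $\Sigma$, and let $Y$ be uniform on these $2^u$ witnesses. Let $S$ be an independent uniform set of $m$ positions. Put $Z=|S\cap\Sigma|$ and $\mu=\mathbb EZ=um/T$. Then $\mathbb E\kappa_S(Y|_S)\le\psi$, and given $S$ the labels of $Y$ on $S\cap\Sigma$ are uniform.

*First bound.* By property 1, the cost is positive with probability at least $2^{-j}$ whenever $Z\ge j$. Draw $S$ without replacement, and consider $j$ disjoint groups of $\lfloor m/j\rfloor\ge m/(2j)$ draws. While fewer than $j$ draws have hit $\Sigma$, at least $u/2$ of its points remain. The next group then contains a hit with conditional probability at least
$$1-e^{-\mu/(4j)}\ge\tfrac18\min\{1,\mu/j\}.$$
Therefore
$$\psi\ge2^{-j}\Pr(Z\ge j)\ge\left(\tfrac1{16}\min\{1,\mu/j\}\right)^j. \tag{5}$$

*Second bound.* If $Z>2v$, take $r=\lceil Z/(2v)\rceil-1\ge1$. By property 2, $\{\kappa_S\le r\}$ has VC dimension less than $Z/2$. By Sauer's lemma it realises at most half the patterns on $S\cap\Sigma$, so the conditional expected cost is at least $Z/(4v)$. For every value of $Z$, the conditional expected cost is thus at least $(Z-2v)/(4v)$. Hence
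$$\mu\le2v+4v\psi. \tag{6}$$

If $\psi<16^{-j}$, then (5) gives $\mu\le16j\psi^{1/j}$. Otherwise (6) gives $\mu\le6\cdot16^jv\psi$. Allowing also for the case $u<2j$, we obtain
$$u(y)\le2j+\frac Tm\left(16j\,\Psi(y)^{1/j}+6\cdot16^jv\,\Psi(y)\right).$$
Apply Lemma 3, equation (2) and Jensen's inequality. ∎

*Proof of the upper bound in Theorem 2.* The term $(a+b)/t$ comes from (3). If $n\le b$ or $a=0$, then (4) is at most $g(b/n)/m$. So assume $n>b$, $a\ge1$ and $m\ge j$.

If $m=j$, use Lemma 1 and set $x=16^jb/n$. Otherwise use Lemma 2 and set $x=200^j\Lambda^2b/n$. In both cases Lemma 4 gives
$$R_{\mathbb H}(n,m,t)\le C\left(\frac jt+\frac jm\big(x^{1/j}+x\big)\right).$$
If $x\le1$, then $x\le x^{1/j}$. If $x>1$, then (4) gives $R_{\mathbb H}\le j/m\le(j/m)x^{1/j}$.

Finally $j\le2a$, and $jx^{1/j}$ equals $16\,g(b/n)$ in the first case and $200\lambda\,g(b/n)$ in the second. ∎

## 4 Learning Internal Representations with Threshold Networks

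Let the tasks share a linear representation with $W_R$ weights. Let each task have its own layered network of linear threshold units on top of it, with a fixed architecture and $W_O\ge2$ parameters.

To find the type of this family, count the realisable labellings of an $N\times j$ array. Let $\nu$ be the number of parameters in the representation and the $N$ first layers together. The first-layer outputs are signs of at most $j\nu$ quadratic polynomials in these parameters. Warren's bound, in the form given in [10], says that $J\ge\nu$ polynomials of degree at most $\Delta$ in $\nu$ variables have at most $(8e\Delta J/\nu)^\nu$ sign patterns. Here this gives at most $(16ej)^\nu$ patterns.

Given its inputs, each later unit with $w$ parameters produces at most $(j+1)^w$ patterns on its row. A shattered array therefore satisfies
$$Nj\le(W_R+NW_O)\log_2(16ej).$$
Choose $j=O(W_O\ln W_O)$ with $j\ge2W_O\log_2(16ej)$. By (1), the family has type
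$$a=O(W_O\ln W_O),\qquad b=O(W_R\ln W_O).$$
So $O(W_O\ln W_O)$ examples per training task suffice for every accuracy, however large the representation.

The few-example theorem of [1] gives nothing for such networks in general. It requires every non-realisable sample to contain a non-realisable subsample of bounded size, and this fails already for intersections of two halfplanes. To see this, put $2r+1$ negative points evenly on the unit circle. Add finitely many positive points whose convex hull contains the closed concentric disc of radius $\cos\frac{\pi r}{2r+1}$ and lies in the open one of radius $\cos\frac{\pi(r-1)}{2r+1}$. A line can cut any $r$ consecutive negative points off from the positive ones, but never more. The sample is not realisable, yet it becomes so when any one negative point is removed.

Next let $\mathbb H$ consist of $K\ge2$ spaces of VC dimension at most $d$, where $d\ge1$. This is the setting of [3]. For $j=d+1$, a shattered $N\times j$ array satisfies $2^{jN}\le K(2^j-1)^N$, so $N_j\le2^j\ln K$. By (1) and Theorem 2,
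$$R_{\mathbb H}(n,d+1,t)\le C\left(\frac dt+\Big(\frac{\ln K}n\Big)^{1/(d+1)}\right).$$
By contrast, [3] shows that when the dual Helly number of the family is infinite, an arbitrary consistent member of $\mathbb H$ can have error at least $1/(m+1)$ for infinitely many $m$, no matter how many tasks are seen.

The bias learnt in section 3 is a class of partial hypotheses [2], namely those that avoid the forbidden patterns. For finite families one can instead return an ordinary hypothesis space whose dimension does not depend on $K$.

**Theorem 3.** *Let $\mathbb H$ be as above and $0<\varepsilon,\delta<1/2$. Let $r$ be the least odd integer with $r\ge3\ln(1/\varepsilon)$. There is an $m=O(d)$, independent of $\varepsilon$, with the following property. Suppose $n\ge4\cdot3^{rm}\varepsilon^{-1}\ln(K/\delta)$, and let $\hat H\in\mathbb H$ be any space realising all $n$ training samples from a realisable environment. Then with probability at least $1-\delta$, the space $H'$ of majority votes of $r$ members of $\hat H$ satisfies*
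$$\mathbb E_{P\sim Q}\inf_{h\in H'}\mathrm{er}_P(h)\le2\varepsilon.$$
*Its VC dimension is $O(dr\ln r)$.*

*Proof.* By the VC bound [6], choose $m=O(d)$ so that, for any distribution and any class of VC dimension at most $d$, with probability at least $3/4$ every hypothesis consistent with an $m$-sample has error at most $1/10$.

Let $\eta(P)$ be the probability that $\hat H$ fails to realise an $m$-sample from $P$. A union bound over $\mathbb H$ gives $\mathbb E_Q\eta\le\varepsilon3^{-rm}/4$ with probability at least $1-\delta$. By Markov's inequality, all but an $\varepsilon$ fraction of tasks then have $\eta(P)\le3^{-rm}/4$.

Fix such a task $P$, and let $P'$ have density at most $3^r$ with respect to $P$. An $m$-sample from $P'$ is realised by $\hat H$ with probability at least $3/4$. Hence some $h\in\hat H$ has $\mathrm{er}_{P'}(h)\le1/10$.

Now boost [9]. Choose $h_1,\dots,h_r$ in turn, each time taking the density of $P'$ proportional to $3^M$, where $M$ counts the errors so far on an example. Each round multiplies $\mathbb E_P3^M$ by at most $1.2$. The majority vote therefore has error at most $(1.2/\sqrt3)^r\le\varepsilon$. ∎

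## 5 Example: Learning Shifted Polynomials

This section proves the lower bounds. They start from a standard observation. Suppose a novel task gives mass $1/(t+1)$ to each of $s\le t+1$ inputs, whose labels are independent fair coins, independent of everything else. Each such input is absent from the $t$ examples with probability at least $1/e$. So every learner has error at least
$$\frac s{2e(t+1)}. \tag{7}$$

*Proof of the lower bound in Theorem 1.* We may assume $a\ge2$. Let $s=\min\{a-1,t+1\}$. For every $N$ there is a shattered array of $N$ rows of length $s+1$. Label it uniformly at random.

Each row defines a task, with mass $1/(t+1)$ on each of its first $s$ entries and the remaining mass on the last. Let $Q$ be uniform on the rows. This environment is realisable for every labelling. With probability at least $1-n/N$ the novel row is not a training row, and then (7) applies. Let $N\to\infty$. ∎

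For Theorem 2, take a prime $p\ge\max\{a,b,2\}$ and a set $B\subseteq\mathbb F_p$ of size $b$. Let $X=\mathbb F_p^2\cup\{x_0\}$, and call $u$ the *column* of the input $(u,z)$. For $\theta\in\{0,1\}^B$, extended by zero to $\mathbb F_p$, let $H_\theta$ consist of the functions
$$h(u,z)=\mathbf 1[z=f(u)+\theta_u],\qquad h(x_0)=0,$$
where $f$ ranges over the polynomials of degree less than $a$. When $a=0$, the only such polynomial is $f=0$.

The family $\{H_\theta\}$ is of type $(a,b)$. In a shattered array each row can be labelled with all ones, so its entries lie in distinct columns. In every row longer than $a$, fix the first $a$ labels to be $1$. The polynomial of that row, and hence its remaining labels, are then determined by $\theta$. There are only $2^b$ values of $\theta$, so these rows have at most $b$ remaining entries in total.

Each $H_\theta$ shatters $a$ points, by interpolation, so $\lim d(n)=a$. Give $\min\{a,t+1\}$ of these points fresh random labels in every task, and put the remaining mass on $x_0$. Then (7) yields
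$$R_{\mathbb H}(n,m,t)\ge c\min\{1,a/t\}. \tag{8}$$

*Proof of the lower bound in Theorem 2.* Choose $\theta$ uniformly and fix $0<\rho\le1$. Each task draws its own uniform polynomial $f$ and uniform vector $\xi\in\{0,1\}^B$. It gives mass $1-\rho$ to the example $(x_0,0)$, and mass $\rho/b$ to each example
$$\big((u,\ f(u)+\xi_u),\ \mathbf 1[\xi_u=\theta_u]\big),\qquad u\in B.$$
This environment is realised by $H_\theta$.

Condition on which examples equal $x_0$ and on the columns of all the others. These choices are independent of $\theta$. Consider a training task with at most $a$ examples other than $x_0$. The values of $f$ in its columns are independent and uniform, so they mask $\xi$. Its second coordinates and labels in distinct columns are therefore independent and uniform, whatever $\theta$ is.

Call a column *exposed* if it is visited by any other training task or by the $t$ examples of the novel task. The joint law of the observations and the novel task's $(f,\xi)$ depends on $\theta$ only through the exposed columns. If the test input lies in an unexposed column, its label is therefore a fair coin given all the observations.

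Let $Z$ be binomial with parameters $m$ and $\rho$, and put $I=\mathbb E[Z\,\mathbf 1\{Z\ge j\}]$, where $j=a+1$. The expected number of exposed columns is at most $nI+\rho t$. Hence
$$R_{\mathbb H}(n,m,t)\ge\frac\rho2\left(1-\frac{nI+\rho t}b\right). \tag{9}$$

If $m\le a$ then $I=0$, and we take $\rho=\frac1{25}\min\{1,b/t\}$.

If $m>a$, put $r=b/n$, $\rho=\frac1{25}\min\{1,\ b/t,\ g(r)/m\}$ and $\mu=\rho m$. Since $z\le j\binom zj$ for $z\ge j$,
$$I\le\min\{\mu,\ j(e\mu/j)^j\}.$$
There are three cases.

* If $r\le1$, then $\mu\le jr^{1/j}/25$, so $I\le j(e/25)^jr\le r/4$.
* If $r>1$ and $r\ge a$, then $I\le\mu\le2r/25\le r/4$.
* If $1<r<a$, then $\mu\le2j/25$, so $I\le j(2e/25)^j\le1/4\le r/4$.

In every case $nI\le b/4$ and $\rho t\le b/4$, so (9) gives $R_{\mathbb H}\ge\rho/4$. Since $E\le\min\{1,a/t\}+25\rho$, combining this with (8) proves the bound. ∎

## 6 Conclusion

I have shown that the limit $a$ of Baxter's $n$-task dimension characterises learning to learn for arbitrary families of binary hypothesis spaces in realisable environments. Training tasks of $a+1$ examples always suffice, and for some families nothing smaller helps. The law $a+b/n$ continues past $n=b$ as $(a+1)(b/n)^{1/(a+1)}$. The undecidability example of [3] does not conflict with this, because it concerns selecting a member of the family.

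Two questions remain. I do not know whether the factor $\lambda$ in Theorem 2 can be removed for intermediate task sizes. I also do not know whether, for every infinite family, the learnt bias can be taken to be a space of total functions of dimension close to $a$, as Theorem 3 provides for finite families.
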